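\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Diffusion Maps at Two Temperatures and the Spectra of the Potentials $U$ and $2U$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic step in the spectral analysis of data sampled from a density $e^{-U}$ is the choice of a normalization for the random walk on the samples. In the limit of infinite data, the normalized graph Laplacian describes diffusion in the potential $2U$, while the dynamics behind the data takes place in the potential $U$. In this paper we ask what the Fokker-Planck eigenvalues $\lambda_k$ of one of these potentials imply about those of the other. In one dimension, we show that $\lambda_k(\beta U)/\beta^2$ is non-increasing in $\beta$ for every $U$ and every $k$. Thus $\lambda_k(2U)\le 4\lambda_k(U)$, and the constant $4$ is optimal. In every dimension $n\ge2$ no relation survives: any finite number of distinct eigenvalues can be prescribed exactly and independently at any finite number of temperatures, by a smooth potential with a single critical point. Finally, for convex potentials the two spectra agree, eigenvalue by eigenvalue, up to a factor of order $n^2$, and this order is attained in both directions. For potentials with a Hessian bounded below by $-\kappa$, the same comparison holds for the numbers $\lambda_k+\kappa$.
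\end{abstract}

\section{Introduction}

The first few eigenvalues of a random walk on a dataset are used for two rather different purposes. In data analysis, they indicate how many clusters are present and how well these are separated. In the study of stochastic dynamical systems, they count the meta-stable states and estimate the rates of transition between them. The two uses are often applied to the same samples, and conclusions reached for one are carried over to the other.

Nadler, Lafon, Coifman and Kevrekidis \cite{NLCK} showed that the two tasks lead to different operators. For data with density $e^{-U}$, they considered the family of normalizations of \cite{CL}, indexed by a parameter $\alpha$, whose limiting generator is a Fokker-Planck operator with potential $2(1-\alpha)U$. The classical normalized graph Laplacian, $\alpha=0$, corresponds to $2U$. The Langevin dynamics with equilibrium $e^{-U}$ corresponds to $\alpha=1/2$. They remarked that the two spectra do not correspond directly, although a large barrier of $U$ is also a barrier of $2U$. This leaves a natural question. \emph{Which pairs of spectra can occur for $U$ and $2U$?} In particular, can the graph Laplacian overlook a slow mode of the dynamics?

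Related questions have been studied in several fields. The perturbation principle of Holley and Stroock \cite{HS} compares the two spectra, but at a cost exponential in the oscillation of $U$. At low temperatures the small eigenvalues are determined by the barriers \cite{HKS,BGK}, and powers of a density that concentrates on separated clusters are analyzed in \cite{HHOS}. Conversely, it is well known that entropy alone can create a bottleneck \cite{Zwanzig}, that the slowest coordinate can change with temperature \cite{Banisch}, and that tempering can slow down a sampler \cite{WSH,Chehab}. For a single operator, there are sharp one dimensional estimates \cite{Muck,BJ}, a comparison of strongly convex potentials with the harmonic one \cite{Milman}, and the theorem of Colin de Verdi\`ere \cite{CdV} that a finite part of a Laplace spectrum can be prescribed. For convex bodies $\Omega\subset\Omega'$ in $\R^n$, Funano \cite{Funano} proved that the Neumann eigenvalues satisfy $\lambda_k(\Omega')\le Cn^2\lambda_k(\Omega)$. We are not aware of earlier work that determines which relations hold between the spectra of one potential at two finite temperatures.

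In this paper we find three different answers. In one dimension there is an exact inequality, valid for all potentials and all eigenvalues. It implies that the graph Laplacian retains every slow mode of the dynamics, at a rate at most four times the true one.

In two or more dimensions the spectra are independent. Indeed, the first few eigenvalues can follow arbitrary continuous curves as the temperature varies, to any given accuracy, and can be matched exactly at finitely many temperatures. No energy barrier is needed for this. The construction uses a fast coordinate whose equilibrium position reveals the temperature, and lets the forces on a slow coordinate depend on it.

Finally, a lower bound on the Hessian restores a comparison in all dimensions, with a loss of order $n^2$ that cannot be improved. It follows from a two-sided estimate of every eigenvalue in terms of the set on which $\nabla U$ is small. This estimate extends Funano's theorem from uniform measures on convex bodies to all log-concave densities, and to semiconvex potentials.

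\section{Problem Setup}

Let $V:\R^n\to(-\infty,\infty]$ be a lower semicontinuous potential with $0<\int e^{-V}dx<\infty$. The value $+\infty$ represents a reflecting wall. Integrability is assumed throughout, at each temperature under consideration. Define
\[
\|f\|^2=\int f^2e^{-V}dx,\qquad \E(f)=\int|\nabla f|^2e^{-V}dx,
\]
and, for $k=0,1,2,\ldots$,
\begin{equation}\label{minmax}
\lambda_k(V)=\inf_{\dim H=k+1}\ \sup_{f\in H\setminus\{0\}}\frac{\E(f)}{\|f\|^2}.
\end{equation}
Here $H$ is a subspace of $L^2(e^{-V})$ consisting of locally Lipschitz functions of finite energy. Multiplication by a cutoff shows that it suffices to use functions with compact support. When the spectrum is discrete, $0=\lambda_0\le\lambda_1\le\ldots$ are the eigenvalues of the backward Fokker-Planck operator $-\Delta+\nabla V\cdot\nabla$.

The limiting generator of the normalization $\alpha<1$ in \cite{NLCK} is
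\[
\mathcal H_b^{(\alpha)}=\Delta-\beta\,\nabla U\cdot\nabla,\qquad \beta=2(1-\alpha).
\]
A change of normalization is therefore a change of the inverse temperature $\beta$, and our objects of study are the numbers $\lambda_k(\beta U)$. All results below concern these limiting operators.

We shall repeatedly use the following consequence of (\ref{minmax}), see \cite{HS}. If $g$ is bounded, with oscillation $h=\sup g-\inf g$, then
\begin{equation}\label{HS}
e^{-h}\lambda_k(V)\le\lambda_k(V+g)\le e^{h}\lambda_k(V).
\end{equation}
In particular, the eigenvalues are continuous under uniformly small changes of the potential.

\section{One Dimensional Potentials}

\begin{theorem}\label{t:one}
Let $U$ be continuous on a closed interval $I\subset\R$, bounded or not, and $+\infty$ outside it. For every $k\ge1$ and $0<\beta<\beta'$,
\begin{equation}\label{mono}
\frac{\lambda_k(\beta'U)}{\beta'^2}\le\frac{\lambda_k(\beta U)}{\beta^2}.
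\end{equation}
In particular, $\lambda_k(2U)\le4\lambda_k(U)$.
\end{theorem}

The proof uses the classical Pr\"ufer angle. The main point is that a suitable distortion of the angle at one temperature is a supersolution of the angle equation at the other.

\begin{proof}
First let $I=[x_0,x_1]$ and $U\in C^1(I)$. In the equation $f''-\beta U'f'=-\lambda f$, with $f'(x_0)=0$, write $\lambda=\beta^2s^2$ with $s>0$, and substitute $f=R\cos\theta$, $f'=-\beta sR\sin\theta$. This gives
\begin{equation}\label{prufer}
\theta'=\beta\,(s+U'\sin\theta\cos\theta),\qquad\theta(x_0)=0 .
\end{equation}
Denote the solution by $\theta_{\beta,s}$. Its endpoint value $\theta_{\beta,s}(x_1)$ is continuous and strictly increasing in $s$, and runs from $0$ to $\infty$. The Neumann condition at $x_1$ requires this value to be a multiple of $\pi$. Hence $\lambda_k(\beta U)=\beta^2s^2$ exactly when $\theta_{\beta,s}(x_1)=k\pi$.

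Choose $s$ with $\lambda_k(\beta'U)=\beta'^2s^2$, and put $\theta=\theta_{\beta',s}$ and $\gamma=\beta/\beta'<1$. Let $\Phi$ be the increasing homeomorphism of $\R$ that fixes the multiples of $\pi/2$ and satisfies
\[
|\tan\Phi(\theta)|=|\tan\theta|^{\gamma}
\]
between them. Set $\phi=\Phi\circ\theta$. By (\ref{prufer}), $\theta'>0$ whenever $\theta$ is a multiple of $\pi/2$, so this happens at only finitely many points. At all other points let $\ell=\log|\tan\theta|$. Then $\ell'=\theta'/(\sin\theta\cos\theta)$ and $\gamma\ell'=\phi'/(\sin\phi\cos\phi)$, so that
\[
\phi'=\beta\left(s\,\frac{\sin2\phi}{\sin2\theta}+U'\sin\phi\cos\phi\right).
\]
The angles $\phi$ and $\theta$ lie in the same quadrant, and $|\sin2\theta|=1/\cosh\ell$. Therefore
\[
\frac{\sin2\phi}{\sin2\theta}=\frac{\cosh\ell}{\cosh\gamma\ell}\ge1 .
\]
It follows that, outside a finite set, $(\phi-\theta_{\beta,s})'\ge c(x)(\phi-\theta_{\beta,s})$ for a continuous function $c$. The function $(\phi-\theta_{\beta,s})\exp(-\int_{x_0}^xc)$ is continuous, hence non-decreasing, and it vanishes at $x_0$. Thus $\theta_{\beta,s}(x_1)\le\phi(x_1)=k\pi$. This means that $\lambda_k(\beta U)\ge\beta^2s^2$, which is (\ref{mono}).

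Continuous potentials on a compact interval follow by (\ref{HS}). If $I$ is unbounded, exhaust it by compact intervals $I_j$. Extending test functions by constants shows that $\lambda_k$ on $I$ is at most $\lambda_k$ on $I_j$. Restricting compactly supported test functions gives the opposite inequality in the limit. So the eigenvalues converge, and (\ref{mono}) persists.
\end{proof}

We show in section \ref{s:ex1} that the constant $4$ is optimal for every $k$, and that there is no inequality in the other direction.

\section{Multi-Dimensional Potentials}

The addition of a single coordinate removes every restriction of this kind.

\begin{theorem}\label{t:free}
Let $n\ge2$, let $J\subset(0,\infty)$ be a compact interval, and let
\[
0<a_1(\beta)<\ldots<a_K(\beta)
\]
be continuous functions on $J$. Given $\eta>0$ and distinct $\beta_1,\ldots,\beta_m\in J$, there is a smooth potential $U$ on $\R^n$ such that, for $1\le k\le K$,
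\[
\sup_{\beta\in J}|\lambda_k(\beta U)-a_k(\beta)|<\eta,\qquad
\lambda_k(\beta_iU)=a_k(\beta_i)\quad(1\le i\le m).
\]
The potential has exactly one critical point, a non-degenerate minimum, and the spectrum is discrete at every temperature.
\end{theorem}

For example, the dynamics in $U$ may have $K$ arbitrarily slow modes while the operator for $2U$ has an arbitrarily large spectral gap. The same is possible with the roles exchanged.

\subsection{A Coordinate that Measures the Temperature}

We first show that one potential in $\R^n$ can imitate a different one dimensional potential at each temperature.

\begin{lemma}\label{l:profile}
Let $n\ge2$, and let $F(x,\beta)$ be continuous on $[0,1]\times J$. Regard $F(\cdot,\beta)$ as a potential on $[0,1]$ with reflecting ends. For every $K$ and $\eta>0$ there is a potential $U$, of the kind described in Theorem \ref{t:free}, such that
\[
|\lambda_k(\beta U)-\lambda_k(F(\cdot,\beta))|\le\eta\qquad(k\le K,\ \beta\in J).
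\]
If $F$ depends continuously on a parameter in a compact set, then $U$ can be chosen so that its eigenvalues depend continuously on this parameter.
\end{lemma}

\begin{proof}
We make four approximations in succession. Each is uniform in $k\le K$, in $\beta\in J$ and in the parameter, if there is one.

\emph{Smoothing.} Extend $F$ to $\R^2$ by composing it with the nearest point projection onto $[0,1]\times J$, and mollify at a small fixed scale. By (\ref{HS}), we may thus assume that $F$ is smooth on $\R^2$, and bounded together with its first derivatives.

\emph{Walls.} Fix a smooth convex function $w$ on $\R$ that vanishes on $[0,1]$ and is positive elsewhere. Let $W(x)=Sw(x)+x^2/S$. As $S\to\infty$, the eigenvalues of $F(\cdot,\beta)+\beta W$ on $\R$ converge to those of $F(\cdot,\beta)$ on $[0,1]$, see appendix \ref{a:limits}. Fix a large $S$.

\emph{The fast coordinate.} Write points of $\R^n$ as $(x,y)\in\R\times\R^d$, where $d=n-1$. For a large number $M$, define $b=b(y)$ on $0<|y|<1$ by
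\[
|y|^d=e^{-Mb^2},\qquad b>0,
\]
with $b=0$ for $|y|\ge1$ and $b(0)=\infty$. Let $\chi\in C_c^\infty(0,\infty)$ equal $1$ near $J$. Let $\zeta$ be a smooth non-decreasing function on $[0,\infty)$ that vanishes near $0$, is constant near $\infty$, and satisfies $\zeta(b)\le b$, with equality on a neighborhood of the support of $\chi$. Define
\begin{equation}\label{V}
V(x,y)=W(x)+|y|^2-2M\zeta(b)+\chi(b)\,\frac{F(x,b)}{b}.
\end{equation}
The last two terms are constant near $y=0$ and vanish near $\{|y|\ge1\}$, so $V$ is smooth.

Let $\omega_d$ be the volume of the unit ball in $\R^d$. Inside this ball the volume element is $2\omega_dMb\,e^{-Mb^2}db$, and its exterior contributes a bounded amount. Hence
\[
\int e^{-\beta(V-W)}dy=O(1)+2\omega_dM\int_0^\infty b\,e^{M(2\beta\zeta(b)-b^2)}\,e^{-\beta|y|^2-\beta\chi(b)F(x,b)/b}\,db .
\]
Now $2\beta\zeta(b)-b^2\le\beta^2-(b-\beta)^2$, with equality near $b=\beta$. As $M\to\infty$, the integral therefore concentrates at $b=\beta$, where $|y|\to0$ and $\beta\chi F/b=F(x,\beta)$. Laplace's method gives, uniformly in $x\in\R$,
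\begin{equation}\label{marginal}
\int e^{-\beta V(x,y)}dy=2\omega_d\,\beta\sqrt{\pi M}\,e^{M\beta^2}\;e^{-F(x,\beta)-\beta W(x)}\,(1+o(1)).
\end{equation}
By (\ref{HS}), the eigenvalues of the free energy $A_\beta(x)=-\log\int e^{-\beta V}dy$ converge to those of $F(\cdot,\beta)+\beta W$. Fix a large $M$, with $2M\ge\sup|\partial_b(\chi F/b)|$.

\emph{Separation of time scales.} Set $U(x,y)=V(x,y/\delta)$. As $\delta\to0$, we have $\lambda_k(\beta U)\to\lambda_k(A_\beta)$, see appendix \ref{a:limits}. Fix a small $\delta$.

It remains to check the other properties of $U$. By the choice of $M$, the sum of the last two terms in (\ref{V}) is non-increasing in $b$, and so non-decreasing in $|y|$. The radial derivative of $V$ in $y$ is therefore positive for $y\ne0$. Near $y=0$ we have $V=W(x)+|y|^2+\mathrm{const}$. Thus the origin is the only critical point, and it is a non-degenerate minimum. Since $U$ is a bounded perturbation of a strongly convex function, the spectrum is discrete. Finally, the parameter enters only through the last term of (\ref{V}), which is continuous in the uniform norm, so (\ref{HS}) gives the continuity of the eigenvalues.
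\end{proof}

Nested wells of rapidly decreasing width, as in (\ref{V}), are also the mechanism behind the chaotic temperature dependence of \cite{vER}. Here they serve to pass the value of $\beta$ to the slow coordinate.

\subsection{Prescribing the Eigenvalues}

We use the following result of inverse spectral theory \cite[Chapter 6]{PT}. Consider real $q\in L^2(0,1)$ with $q(x)=q(1-x)$. The map from $q$ to the Dirichlet spectrum of $-d^2/dx^2+q$ is a homeomorphism onto the set of strictly increasing sequences $k^2\pi^2+s+r_k$, topologized by $(s,r)\in\R\times\ell^2$. The last step of the proof follows the stability argument of \cite{CdV}.

\begin{proof}[Proof of Theorem \ref{t:free}]
Consider a compact family of lists $0<a_1<\ldots<a_K$. Continue each list by $a_k=k^2\pi^2+s$ for $k>K$, with one large constant $s$, and let $q$ be the corresponding symmetric function. Let $v$ solve $v''=qv$ with $v(0)=0$, $v'(0)=1$. Since $a_1>0$, Sturm's theorem gives $v>0$ on $(0,1]$. Thus $u(x)=v(x)+v(1-x)$ is a positive solution of $u''=qu$ on $[0,1]$, and it depends continuously on the list in the uniform norm.

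Put $F=2\log u$. If $f$ is a non-constant Neumann eigenfunction of this potential, then $(u^{-2}f')'=-\lambda u^{-2}f$, and $g=f'/u$ satisfies
\[
g'u-gu'=-\lambda f,\qquad -g''+qg=\lambda g,\qquad g(0)=g(1)=0 .
\]
Conversely, the first of these relations defines a Neumann eigenfunction from each Dirichlet eigenfunction. Hence $\lambda_k(F)=a_k$ for $1\le k\le K$.

Now choose continuous functions $\ell_i:J\to[0,1]$ with disjoint supports and $\ell_i(\beta_i)=1$. For $t$ in the cube $Q=[-\eta',\eta']^{mK}$, let
\[
a_k^t(\beta)=a_k(\beta)+\sum_it_{ik}\,\ell_i(\beta).
\]
We take $\eta'<\eta/2$ so small that these lists remain positive and strictly increasing. The previous paragraph and Lemma \ref{l:profile} give potentials $U_t$, with eigenvalues continuous in $t$, such that $|\lambda_k(\beta U_t)-a_k^t(\beta)|\le\eta'$ on $J$. The map
\[
t\mapsto\big(a_k^t(\beta_i)-\lambda_k(\beta_iU_t)\big)_{i,k}
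\]
sends $Q$ continuously into itself, so it has a fixed point by Brouwer's theorem. At this point $\lambda_k(\beta_iU_t)=a_k(\beta_i)$, and $|\lambda_k(\beta U_t)-a_k(\beta)|\le2\eta'<\eta$ on $J$.
\end{proof}

\section{Convex and Semiconvex Potentials}

We call $V$ \emph{$\kappa$-semiconvex}, for $\kappa\ge0$, if $V+\kappa|x|^2/2$ is convex. For a smooth potential this means that $\nabla^2V\ge-\kappa$, so multiple wells are allowed.

\begin{theorem}\label{t:convex}
Let $U$ be $\kappa$-semiconvex on $\R^n$, and let $C=3200$. For all $k\ge1$ and $0<\beta\le\beta'$,
\begin{align}
\lambda_k(\beta U)&\le Cn^2\max\{\lambda_k(\beta'U),\,\beta'\kappa\},\label{c1}\\
\lambda_k(\beta'U)&\le Cn^2\,(\beta'/\beta)^2\max\{\lambda_k(\beta U),\,\beta\kappa\}.\label{c2}
\end{align}
In particular, if $U$ is convex, then
\begin{equation}\label{c3}
\frac1{Cn^2}\le\frac{\lambda_k(2U)}{\lambda_k(U)}\le4Cn^2 .
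\end{equation}
Both bounds in (\ref{c3}) are optimal up to the value of $C$, already for $k=1$.
\end{theorem}

To prove the theorem, we describe the eigenvalues by a geometric quantity whose dependence on $\beta$ is explicit. For a $\kappa$-semiconvex $V$ and a point $z$ with $V(z)<\infty$, write $\xi\in\partial V(z)$ if
\begin{equation}\label{subgrad}
V(x)\ge V(z)+\xi\cdot(x-z)-\frac\kappa2|x-z|^2\qquad\text{for all }x .
\end{equation}
Define
\[
Z_r(V)=\{z:\ |\xi|\le n/r\ \text{ for some }\xi\in\partial V(z)\}.
\]
For smooth potentials this is the set $\{|\nabla V|\le n/r\}$. Let $N_r(V)$ be the largest number of points in $Z_r(V)$ with mutual distances at least $r$.

\begin{lemma}\label{l:pack}
Let $V$ be $\kappa$-semiconvex, and let $\kappa r^2\le1/25$.
\begin{itemize}
\item[(a)] If $N_r(V)\ge k+1$, then $\lambda_k(V)\le64n^2/r^2$.
\item[(b)] If $N_r(V)\le k$, then $\lambda_k(V)\ge1/(50r^2)$.
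\end{itemize}
\end{lemma}

The proof is given in appendix \ref{a:pack}. If $V$ is zero on a convex body and infinite outside, then $Z_r(V)$ is the body itself, and the lemma gives back the theorem of \cite{Funano}. The combination of a packing, its Voronoi cells and the Payne-Weinberger inequality is taken from that work. For a general potential the cells cover only part of the space. We control the remainder by a Lyapunov-type argument (compare \cite{BBCG}), with a vector field built from the proximal map of $V$.

\begin{proof}[Proof of Theorem \ref{t:convex}]
Note that $\beta U$ is $\beta\kappa$-semiconvex, and that $\partial(\beta U)=\beta\,\partial U$.

Take any $r$ with $50r^2\max\{\lambda_k(\beta'U),\beta'\kappa\}<1$. By part (b), $N_r(\beta'U)\ge k+1$. Since $Z_r(\beta'U)\subset Z_r(\beta U)$, part (a) gives $\lambda_k(\beta U)\le64n^2/r^2$. Optimizing over $r$ proves (\ref{c1}).

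Next take any $r$ with $50r^2\max\{\lambda_k(\beta U),\beta\kappa\}<1$, so that $N_r(\beta U)\ge k+1$. Put $r'=r\beta/\beta'\le r$. Then $Z_{r'}(\beta'U)=Z_r(\beta U)$ and $\beta'\kappa r'^2\le\beta\kappa r^2$. Part (a) gives $\lambda_k(\beta'U)\le64n^2/r'^2$, which proves (\ref{c2}). Optimality is shown in section \ref{s:ex3}.
\end{proof}

\section{Examples}

\subsection{A linear potential and a barrier in 1-D}\label{s:ex1}

For $U(x)=Hx$ on an interval of length $L$,
\[
\lambda_k(\beta U)=\frac{\beta^2H^2}4+\frac{k^2\pi^2}{L^2}\qquad(k\ge1).
\]
Hence $\lambda_k(2U)/\lambda_k(U)\to4$ as $H\to\infty$, for every $k\ge1$.

Next let $U$ be even and continuous on $[-3,3]$, with $0\le U\le H$, with $U=H$ for $|x|\le1$ and with $U=0$ for $|x|\ge2$. The test function $\max\{-1,\min\{x,1\}\}$ gives $\lambda_1(2U)\le e^{-2H}$, while (\ref{HS}) gives $\lambda_1(U)\ge e^{-H}\pi^2/36$. The ratio now tends to zero.

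By continuity, convex combinations of these two examples produce every ratio in $(0,4)$. A dilation multiplies both eigenvalues by an arbitrary common factor. Thus every pair of gaps with $0<\lambda_1(2U)<4\lambda_1(U)$ occurs in one dimension.

\subsection{Separable potentials}

Suppose that $U=\sum_jU_j(x_j)$ and that the spectra are discrete. Each eigenvalue is then a sum of one dimensional eigenvalues, so Theorem \ref{t:one} holds in any dimension. This applies to the parabolic potentials and to the two dimensional double well of \cite{NLCK}. The behavior in Theorem \ref{t:free} requires a coupling between the coordinates.

\subsection{Convex potentials in high dimensions}\label{s:ex3}

Again write $(x,y)\in\R\times\R^d$ with $d=n-1$. For a log-concave probability measure, $\lambda_1\ge c/\operatorname{tr}\operatorname{Cov}$ with a universal $c>0$, see \cite{Bobkov}. Also, $\lambda_1\le1/\Var(x)$ by (\ref{minmax}). Replacing $U(x,y)$ by $U(x,y/\delta)$ preserves convexity and the law of $x$, and makes the variance of $y$ negligible for small $\delta$. After this change, at both temperatures,
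\[
\frac{c}{2\Var_\beta(x)}\le\lambda_1(\beta U)\le\frac1{\Var_\beta(x)} .
\]
It therefore suffices to compare the variances of $x$.

\noindent{\bf Example 1:} Let $U=\max\{|x|,\ \frac{2d}3(|y|-1)\}$. The density $e^{-\beta U}$ is a mixture of the uniform measures on the sets $\{U\le t\}$. Thus $x$ is uniform on $[-t,t]$, where $t>0$ has density proportional to
\[
t\,e^{-\beta t}\left(1+\frac{3t}{2d}\right)^d .
\]
For $\beta=2$ this is $te^{-t/2}$ times a non-increasing function. Hence $\mathbb Et^2\le24$ and $\Var_2(x)\le8$. For $\beta=1$ the density is non-decreasing on $[0,d/3]$. Hence $\Pr\{t\ge d/6\}\ge1/2$ and $\Var_1(x)\ge d^2/216$. So $\lambda_1(2U)/\lambda_1(U)$ is at least a constant times $n^2$.

\noindent{\bf Example 2:} Let $d\ge12$, and let $U=\frac{2d}3(|y|-1)_+$ on the convex set $\{0\le x\le1,\ |y|\le1+x/4\}$, with $U=\infty$ outside. The density of $x$ is proportional to
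\[
m_\beta(x)=\int_0^{1+x/4}\psi_\beta(s)\,ds,\qquad\psi_\beta(s)=s^{d-1}e^{-2\beta d(s-1)_+/3}.
\]
For $\beta=2$ we have $\psi_2(s)\le e^{-d(s-1)/3}$ when $s\ge1$. Hence $1/d\le m_2\le4/d$, and $\Var_2(x)\ge1/48$. For $\beta=1$, on $(0,5/4)$,
\[
\frac{\psi_1'}{\psi_1}\ge\frac45(d-1)-\frac23d\ge\frac d{15}.
\]
Integrating gives $m_1'/m_1\ge d/60$. Thus $1-x$ is stochastically smaller than an exponential variable of rate $d/60$, and $\Var_1(x)\le7200/d^2$. So $\lambda_1(U)/\lambda_1(2U)$ is at least a constant times $n^2$.

In the remaining dimensions, which are bounded in number, the uniform measure on a ball has ratio one. This completes the proof of Theorem \ref{t:convex}.

\section{Summary and Discussion}

We have examined how much the limiting spectrum of one diffusion map normalization reveals about another. For one dimensional and separable potentials, the graph Laplacian may exaggerate meta-stability without limit, but it cannot overstate a relaxation rate by more than a factor of four. For general potentials in two or more dimensions, it places no constraint on the first few rates of the dynamics, even if the density is known to have a single mode. Agreement at several normalizations does not help either, since the spectrum at any further one can still be chosen freely. Under a Hessian bound $\nabla^2U\ge-\kappa$, a discrepancy of order larger than $n^2$ is possible only when one of the two eigenvalues lies below the scale $\kappa$.

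Some questions remain. We have not optimized the constant in Theorem \ref{t:convex}. In one dimension we have described the possible pairs of gaps, but not all joint restrictions on several eigenvalues. Finally, the potentials of Theorem \ref{t:free} contain very narrow features, and we have not estimated the number of samples needed to resolve them.

\appendix

\section{Two limits of the eigenvalue problem}\label{a:limits}

Both limits in the proof of Lemma \ref{l:profile} rest on one observation. Consider a reference problem with forms $\E_0$, $\|\cdot\|_0$ and discrete spectrum $\lambda_k^0$. Suppose that a linear map $T$ satisfies, for all compactly supported test functions,
\begin{equation}\label{T}
\E_0(Tf)\le(1+\eta)\E(f),\qquad\|f\|^2\le(1+\eta)\|Tf\|_0^2+\eta\,\E(f).
\end{equation}
Every $(k+1)$-dimensional space contains an $f\ne0$ for which $Tf$ is orthogonal to the reference eigenfunctions of index $0,\ldots,k-1$. Therefore, for $k\ge1$,
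\[
\frac1{\lambda_k}\le\frac{(1+\eta)^2}{\lambda_k^0}+\eta .
\]
In each case below we also have $\lambda_k\le\lambda_k^0$, and the $\lambda^0_k$ with $k\le K$ are uniformly bounded. So it suffices to prove (\ref{T}) with $\eta\to0$ uniformly.

\emph{Walls.} Here the weight is $\rho=e^{-F(\cdot,\beta)-\beta W}$ on $\R$, and the reference problem has the same weight on $[0,1]$. On that interval $0\le W\le1/S$, so by (\ref{HS}) the reference eigenvalues tend to those of $F(\cdot,\beta)$. Extension by constants gives $\lambda_k\le\lambda_k^0$.

Let $T$ be restriction to $[0,1]$, for which the first inequality in (\ref{T}) is clear. For $1\le t\le x$, convexity gives $W(x)-W(t)\ge Sw(1+x-t)$. Hence
\[
|f(x)-f(1)|\,e^{-\beta W(x)/2}\le\int_1^x|f'(t)|\,e^{-\beta W(t)/2}\,e^{-\beta Sw(1+x-t)/2}\,dt .
\]
The convolution kernel on the right has $L^1(0,\infty)$ norm tending to zero as $S\to\infty$. Also, $F$ is bounded and $\int_1^\infty\rho\to0$. By Young's inequality,
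\[
\int_1^\infty f^2\rho\,dx\le o(1)\big(f(1)^2+\E(f)\big).
\]
Finally, $f(1)^2\le C'(\|Tf\|_0^2+\E_0(Tf))$, with $C'$ independent of $S\ge1$. The half line $x<0$ is treated in the same way, and (\ref{T}) follows.

\emph{Separation of time scales.} After rescaling $y$, the weight is $e^{-\beta V}$ and
\[
\E(f)=\iint\big(f_x^2+\delta^{-2}|\nabla_yf|^2\big)e^{-\beta V}dx\,dy .
\]
The reference problem has the potential $A_\beta$. Test functions of $x$ alone give $\lambda_k\le\lambda_k^0$.

Let $Tf(x)=\mathbb E[f\,|\,x]$, the conditional mean under $e^{-\beta V}$. Since $M$ is fixed, the conditional laws of $y$ are uniformly bounded perturbations of a Gaussian. By (\ref{HS}), there is a uniform constant $C_P$ with $\Var(f\,|\,x)\le C_P\,\mathbb E[|\nabla_yf|^2\,|\,x]$. Thus
\[
\|f\|^2\le\|Tf\|_0^2+C_P\delta^2\E(f).
\]
Moreover, $(Tf)'=\mathbb E[f_x\,|\,x]-\beta\operatorname{Cov}(f,V_x\,|\,x)$, and $V_x-W'(x)$ is bounded. For a uniform constant $C'$, we obtain
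\begin{align*}
|(Tf)'|^2&\le\Big(\mathbb E[f_x^2\,|\,x]^{1/2}+C'\,\mathbb E[|\nabla_yf|^2\,|\,x]^{1/2}\Big)^2\\
&\le(1+C'^2\delta^2)\,\mathbb E\big[f_x^2+\delta^{-2}|\nabla_yf|^2\,\big|\,x\big].
\end{align*}
Integration in $x$ gives (\ref{T}) with $\eta=O(\delta^2)$.

\section{Eigenvalues and the set of small gradients}\label{a:pack}

In this appendix we prove Lemma \ref{l:pack}. Write $d\mu=e^{-V}dx$.

\emph{An inequality for monotone maps.} Let $P:\R^n\to\R^n$ be Lipschitz and monotone, that is, $(Px-Px')\cdot(x-x')\ge0$. Put $X(x)=x-Px$. Suppose that $V(Px)<\infty$ and
\begin{equation}\label{descent}
V(Px)+\frac\kappa2|X(x)|^2\le V(x)-\varphi(x)
\end{equation}
for all $x$, where $\varphi$ is continuous. We claim that every compactly supported Lipschitz function $g\ge0$ satisfies
\begin{equation}\label{ibp}
\int(\varphi-n)\,g\,d\mu\le\int\nabla g\cdot X\,d\mu .
\end{equation}
Indeed, let $T_t=(1-t)\,\mathrm{id}+tP$ for $0<t\le1/2$. Monotonicity gives $|T_tx-T_tx'|\ge(1-t)|x-x'|$. So $T_t$ is injective, and its Jacobian is at least $(1-t)^n$ in absolute value almost everywhere. Semiconvexity and (\ref{descent}) give $V(T_tx)\le V(x)-t\varphi(x)$. By a change of variables,
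\[
\int g\,d\mu\ge(1-t)^n\int g(T_tx)\,e^{t\varphi(x)}\,d\mu(x).
\]
The two sides agree at $t=0$, and the integrands are supported in a fixed compact set. Differentiating at $t=0$, by dominated convergence, proves (\ref{ibp}).

\emph{Part (a).} Let $z\in Z_r(V)$, and take the constant map $P\equiv z$. By (\ref{subgrad}), condition (\ref{descent}) holds with
\[
\varphi=-\frac nr|x-z|-\kappa|x-z|^2 ,
\]
and $\varphi\ge-n$ for $|x-z|\le r/2$. Let $h=(1-2|x-z|/r)_+$ and $I_j=\int h^jd\mu$. These integrals are positive, because $z$ belongs to the convex set $\{V<\infty\}$, which has non-empty interior.

For $g=h^j$ with $j\ge2$ we have $\nabla g\cdot X=-j(h^{j-1}-h^j)$. Thus (\ref{ibp}) gives $j(I_{j-1}-I_j)\le2nI_j$, so that $I_{j-1}\le2I_j$ for $j\ge2n$. For $f=h^{n+1}$,
\[
\frac{\E(f)}{\|f\|^2}=\frac{4(n+1)^2}{r^2}\,\frac{I_{2n}}{I_{2n+2}}\le\frac{16(n+1)^2}{r^2}\le\frac{64n^2}{r^2}.
\]
The functions obtained from $k+1$ points at mutual distances at least $r$ have disjoint supports, up to null sets. Their span proves (a).

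\emph{Part (b).} Put $\tau=4r^2/n$, so that $\kappa\tau\le1/4$. Let $Px$ be the minimizer of the strongly convex function
\[
z\mapsto V(z)+\frac{|x-z|^2}{2\tau}.
\]
Then $X(x)/\tau\in\partial V(Px)$. Adding the inequalities (\ref{subgrad}) at $Px$ and $Px'$ gives
\[
(x-x')\cdot(Px-Px')\ge(1-\kappa\tau)|Px-Px'|^2 ,
\]
so $P$ is monotone and Lipschitz. Also by (\ref{subgrad}), $V(x)\ge V(Px)+(1/\tau-\kappa/2)|X|^2$. Therefore (\ref{descent}) holds with $\varphi=3|X|^2/(4\tau)$.

Let $f$ be Lipschitz with compact support. Apply (\ref{ibp}) to $g=f^2$, and use
\[
2f\,\nabla f\cdot X\le\frac{f^2|X|^2}{4\tau}+4\tau|\nabla f|^2 .
\]
The result is
\[
\int f^2|X|^2d\mu\le2n\tau\|f\|^2+8\tau^2\E(f)\le8r^2\|f\|^2+128r^4\E(f).
\]
With $D=\{|X|\le4r\}$, this implies
\begin{equation}\label{outside}
\int_{\R^n\setminus D}f^2d\mu\le\frac12\|f\|^2+8r^2\E(f).
\end{equation}

If $x\in D$, then $|X|/\tau\le n/r$, so $Px\in Z_r(V)$. Choose a maximal family $z_1,\ldots,z_l$ in $Z_r(V)$ with mutual distances at least $r$. By assumption $l\le k$. Every point of $Z_r(V)$ is within $r$ of this family, so every point of $D$ is within $5r$ of it. Let $Q_i$ be the intersection of the Voronoi cell of $z_i$ with the closed ball of radius $5r$ about $z_i$. The sets $Q_i$ are convex, cover $D$, and overlap only in null sets.

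The measure $d\nu_i=e^{-\kappa|x-z_i|^2/2}d\mu$ is log-concave, and $e^{-1/2}\mu\le\nu_i\le\mu$ on $Q_i$. We now use the Payne-Weinberger inequality \cite{PW} in its weighted form \cite{FNT}: a log-concave measure on a convex set of diameter $L$ has Poincar\'e constant at most $L^2/\pi^2$. If $\int_{Q_i}f\,d\mu=0$, then
\[
\int_{Q_i}f^2d\mu\le e^{1/2}\inf_c\int_{Q_i}(f-c)^2d\nu_i\le e^{1/2}\,\frac{100r^2}{\pi^2}\int_{Q_i}|\nabla f|^2d\mu\le17r^2\int_{Q_i}|\nabla f|^2d\mu .
\]
Summing over $i$ and adding (\ref{outside}) gives $\|f\|^2\le50r^2\E(f)$, for every $f$ that satisfies these $l\le k$ linear conditions. By (\ref{minmax}), $\lambda_k(V)\ge1/(50r^2)$. \qed

\begin{thebibliography}{99}

\bibitem{NLCK} B. Nadler, S. Lafon, R.R. Coifman and I.G. Kevrekidis, Diffusion maps, spectral clustering and reaction coordinates of dynamical systems, Appl. Comput. Harmon. Anal. 21 (2006); arXiv:math/0503445.

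\bibitem{CL} R.R. Coifman and S. Lafon, Diffusion maps, Appl. Comput. Harmon. Anal. 21 (2006).

\bibitem{HS} R. Holley and D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, J. Stat. Phys. 46 (1987).

\bibitem{HKS} R. Holley, S. Kusuoka and D. Stroock, Asymptotics of the spectral gap with applications to the theory of simulated annealing, J. Funct. Anal. 83 (1989).

\bibitem{BGK} A. Bovier, V. Gayrard and M. Klein, Metastability in reversible diffusion processes II, J. Eur. Math. Soc. 7 (2005).

\bibitem{HHOS} F. Hoffmann, B. Hosseini, A.A. Oberai and A.M. Stuart, Spectral analysis of weighted Laplacians arising in data clustering, arXiv:1909.06389.

\bibitem{Zwanzig} R. Zwanzig, Diffusion past an entropy barrier, J. Phys. Chem. 96 (1992).

\bibitem{Banisch} R. Banisch, Z. Trstanova, A. Bittracher, S. Klus and P. Koltai, Diffusion maps tailored to arbitrary non-degenerate It\^o processes, arXiv:1710.03484.

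\bibitem{WSH} D. Woodard, S. Schmidler and M. Huber, Sufficient conditions for torpid mixing of parallel and simulated tempering, Electron. J. Probab. 14 (2009).

\bibitem{Chehab} O. Chehab, A. Korba, A. Stromme and A. Vacher, Provable convergence and limitations of geometric tempering for Langevin dynamics, ICLR (2025).

\bibitem{Muck} B. Muckenhoupt, Hardy's inequality with weights, Studia Math. 44 (1972).

\bibitem{BJ} M. Bonnefont and A. Joulin, A note on eigenvalues estimates for one-dimensional diffusion operators, arXiv:1906.02496.

\bibitem{Milman} E. Milman, Spectral estimates, contractions and hypercontractivity, J. Spectr. Theory 8 (2018).

\bibitem{CdV} Y. Colin de Verdi\`ere, Construction de laplaciens dont une partie finie du spectre est donn\'ee, Ann. Sci. \'Ecole Norm. Sup. 20 (1987).

\bibitem{Funano} K. Funano, A note on domain monotonicity for the Neumann eigenvalues of the Laplacian, Illinois J. Math. 67 (2023).

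\bibitem{vER} A.C.D. van Enter and W.M. Ruszel, Chaotic temperature dependence at zero temperature, J. Stat. Phys. 127 (2007).

\bibitem{PT} J. P\"oschel and E. Trubowitz, \emph{Inverse Spectral Theory}, Academic Press, 1987.

\bibitem{BBCG} D. Bakry, F. Barthe, P. Cattiaux and A. Guillin, A simple proof of the Poincar\'e inequality for a large class of probability measures, Electron. Commun. Probab. 13 (2008).

\bibitem{Bobkov} S.G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, Ann. Probab. 27 (1999).

\bibitem{PW} L.E. Payne and H.F. Weinberger, An optimal Poincar\'e inequality for convex domains, Arch. Rational Mech. Anal. 5 (1960).

\bibitem{FNT} V. Ferone, C. Nitsch and C. Trombetti, A remark on optimal weighted Poincar\'e inequalities for convex domains, Rend. Lincei Mat. Appl. 23 (2012).

\end{thebibliography}

\end{document}
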